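# The Large-Sample Limit of Variational Sensitivity to the Stick-Breaking Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function of Giordano, Liu, Jordan and Broderick measures how a variational Bayes estimate of the number of clusters responds to changes in the stick-breaking density. It is meant to be recomputed for each data set. We ask what it converges to as the data set grows. For the Gaussian–Wishart model, fitted to data from any finite Gaussian mixture, we show that it forgets the data. On the logit scale it splits into two explicit profiles, one fixed and one moving to infinity like $\log N$. The data determine only the position of the second. The worst-case sensitivity, both linearized and after refitting over a small ball of priors, converges to a constant that can be computed before any data are seen. These results need a nondegeneracy condition on the prior, which we verify for diffuse base measures and, with unrestricted stick factors, for almost every concentration parameter $\alpha$. For a diffuse base measure the in-sample number of clusters is exponentially insensitive to the prior, while the predictive number exceeds the truth by about $\alpha\log2$.

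## 1 Introduction

An analyst who clusters data with a Dirichlet process mixture must choose a law for the stick-breaking proportions, and seldom has a reason to prefer one. Giordano, Liu, Jordan and Broderick (2023), henceforth GLJB, showed how to audit this choice when the posterior is approximated by variational Bayes (VB). If the stick density is multiplied by $e^\phi$, the reported number of clusters changes to first order by $\int\Psi\phi$. The *influence function* $\Psi$ is cheap to compute, and $\int|\Psi|$ is the worst-case sensitivity over the unit ball of $L_\infty$.

On Fisher's iris data, GLJB found that the in-sample number of clusters hardly moved with the prior, while the predictive number moved from about 3.0 to 5.6. They declined to generalize, and advised repeating the computation on each new data set. This advice supposes that the answer depends on the data set. We therefore ask: *what does $\Psi$ converge to as the sample size $N$ grows, and what does the limit retain about the data?*

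Two answers suggest themselves. The prior might wash out, so that $\Psi\to0$. Or $\Psi$ might diverge, in line with the logarithmic growth of the number of clusters under exact Dirichlet process posteriors. We find a third answer, in the model that GLJB used for the iris data and with either their logit-normal stick factors or unrestricted ones. We show that (1) uniformly over any $L_\infty$ ball of priors, the global VB optimum is governed by an explicit finite-dimensional problem in which no data appear; (2) the influence function converges, in $L_1$, to the sum of a fixed profile and a travelling profile; (3) the worst case after refitting also has a data-free limit, and the error of the linear approximation does not grow with $N$; and (4) the limiting problem accounts for the pattern seen on the iris data.

Thus, in a large and well-specified problem, a finding that the VB number of clusters is robust describes the prior and the approximation. It is not evidence that the clusters are well separated.

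Section 2 reviews related work and Section 3 sets up the model. Section 4 introduces the limiting problem, and Section 5 gives our main results on the influence function and the worst case. Section 6 analyzes the limiting problem and returns to the iris data. Longer proofs are in the appendices.

## 2 Related Work

Multiplicative perturbations and their influence functions go back to Gustafson (1996). GLJB carried them over to VB and proved Fréchet differentiability for a fixed data set. Their constants and neighborhoods may depend on $N$. Their rejoinder (arXiv:2303.06317) mentions asymptotic analysis, advocated by the discussants Ascolani, Catalano and Prünster, as a complement to that work. We know of no earlier large-sample limit for this influence function.

For exact posteriors, Miller and Harrison (2014) proved that the number of clusters is inconsistent. Ascolani (2026) showed that it is of order $\alpha\log N$ for location mixtures with a compact parameter space and large $\alpha$.

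For VB with symmetric Dirichlet weights, Watanabe and Watanabe (2006) bounded the coefficient of $\log N$ in the optimal objective. Wang and Yang (2024) found matching bounds on compact parameter spaces, and showed that surplus components are emptied when the Dirichlet parameter is small. A recent preprint (arXiv:2612.16309) obtains weak limits and phase transitions for VB with Dirichlet weights, including a sparse regime. We have seen only part of it, and we claim no priority for the emptying of surplus components or for limit theorems at a fixed prior as such. Our subject is the dependence of the optimum on an infinite-dimensional prior. It requires control of the objective to $o_P(1)$, uniformly over that prior, and of its Hessian. We obtain both with unknown covariances and without compactness.

Several tools are borrowed. Lemma 4 is a variant of the information inequality of Zhang (2006), whose use for VB follows Pati, Bhattacharya and Yang (2018). The Hilbert basis argument in Lemma 3 is due to Belkin and Sinha (2010). The convexity used in Lemma 2 appears in Challis and Barber (2013), and the monotonicity argument in Proposition 1 is that of Topkis (1978).

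## 3 The Model and Variational Approximation

### 3.1 A stick-breaking mixture of Gaussians

Let $f_\beta$ be the normal density on $\mathbb R^d$ with parameter $\beta=(\mu,\Sigma)\in\Theta$, and let $d_\beta=d+d(d+1)/2$. The base measure $P_{\rm base}$ is normal–Wishart: $\Sigma^{-1}$ is Wishart with $\omega>d-1$ degrees of freedom and scale $V_0^{-1}$, and $\mu\mid\Sigma\sim N(\mu_0,\Sigma/\tau)$. After an affine change of coordinates we may take $\mu_0=0$ and $V_0=\omega I$. We write $\theta_*=(0,I)$.

The weights are $\pi_k=\nu_k\prod_{l<k}(1-\nu_l)$. The $\nu_k$ are i.i.d. with density proportional to
$$(1-\nu)^{\alpha-1}e^{\phi(t)},\qquad t=\log\frac{\nu}{1-\nu},\qquad\phi\in L_\infty(\mathbb R).$$
The Dirichlet process is the case $\phi=0$. All stick distributions below are written as densities in $t$.

### 3.2 Variational approximation

We use the mean-field family with $K$ sticks and $K$ components, in which observation $i$ is assigned to component $k\le K$ with probability $r_{ik}$. Later sticks and components keep their priors, as in Hughes and Sudderth (2013). This is the objective of GLJB with $K_{\max}=K+1$, with two differences: we assign no data to the final component that absorbs the rest of the stick, and we use exact expectations in place of quadrature.

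The component factors are unrestricted. The stick factors lie in a class $\mathcal Q$, which is either the *normal family* (normal densities in $t$, as in GLJB) or the *unrestricted family* (all densities, which gives the beta factors of Blei and Jordan (2006) when $\phi=0$).

**Assumption 1.** The data $x_1,\dots,x_N$ are i.i.d. from $f_0=\sum_{k\le K_0}w_kf_{\beta_k^0}$, with positive weights and distinct $\beta_k^0$. The truncation is fixed, and $J=K-K_0\ge1$.

**Quantities of interest.** The expected in-sample and predictive numbers of clusters are
$$g_{\rm cl}=\sum_{k\le K}\Big\{1-\prod_i(1-r_{ik})\Big\},\qquad g_{\rm pred}=\mathbb E_q\sum_{k\le K}\{1-(1-\pi_k)^N\}.$$

**The profiled objective.** Let $n_k=\sum_ir_{ik}$, and let $\theta_k$ be the mean and covariance of the data under the weights $r_{ik}/n_k$. Subscripts such as $n_{\ge k}$ and $n_{>k}$ denote tail sums. Let $p_{a,b}$ be the density of the logit of a $\mathrm{Beta}(1+a,\alpha+b)$ variable, and define
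$$A(n)=\log\Gamma(1+n)-n\log n+n,\qquad c(n,\theta)=-\log\int e^{-n\mathrm{KL}(f_\theta\|f_\beta)}P_{\rm base}(d\beta),$$
$$\chi(p;\phi)=\sup_{q\in\mathcal Q}\{\mathbb E_q\phi-\mathrm{KL}(q\|p)\}.$$
Maximize the evidence lower bound over all factors other than $r$, and use
$$\prod_k\mathrm B(1+n_k,\alpha+n_{>k})=\frac{\Gamma(\alpha)}{\Gamma(\alpha+N)}\prod_k\frac{\Gamma(1+n_k)}{\alpha+n_{\ge k}}.$$
Up to a term free of $r$, the result is
$$\mathcal L(r)=\mathcal E(r)+\sum_{k\le K}\Big\{A(n_k)-c(n_k,\theta_k)-\log\Big(1+\frac{n_{\ge k}}\alpha\Big)+\chi(p_{n_k,n_{>k}};\phi)\Big\},\tag{1}$$
$$\mathcal E(r)=\sum_{i,k}r_{ik}\log\frac{(n_k/N)f_{\theta_k}(x_i)}{r_{ik}f_0(x_i)}.$$
The profiled bound is continuous on a compact set, so it has a maximizer $\hat r$. All entries of $\hat r$ are positive, so the $\theta_k$ are almost surely nondegenerate once $N>d$. We write $g_{\rm cl}(\phi)$ for the value of $g_{\rm cl}$ at any global maximizer.

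## 4 A Limiting Problem Without Data

A surplus component with weight $m/N$ and density $f_\beta$ collects an expected count of about
$$\frac mN\sum_i\frac{f_\beta(x_i)}{f_0(x_i)}\longrightarrow m,$$
whatever $f_0$ and $\beta$ may be. At this scale $\mathcal E$ is flat, and only the braces in (1) matter.

Put $c(n)=c(n,\theta_*)$. With $\psi$ the digamma function, $c(0)=0$ and
$$c'(n)=\frac d{2(\tau+n)}+\frac12\sum_{l=1}^d\Big\{\log\frac{\omega+n}2-\psi\Big(\frac{\omega+n+1-l}2\Big)\Big\}.\tag{2}$$
Let $p^\partial_b$ be the density of $-\log Y$, where $Y\sim\mathrm{Gamma}(\alpha+b,1)$. It is the limit of $p_{a,b}(\cdot+\log a)$ as $a\to\infty$, and it describes the stick of the last true cluster. For $m\in[0,\infty)^J$ and bounded functions $\phi,\phi_\partial$, define
$$F(m;\phi,\phi_\partial)=\chi(p^\partial_{m_{\ge1}};\phi_\partial)+\sum_{j\le J}\Big\{A(m_j)-c(m_j)-\log\Big(1+\frac{m_{\ge j}}\alpha\Big)+\chi(p_{m_j,m_{>j}};\phi)\Big\},$$
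$$g_\infty(m)=K_0+\sum_{j\le J}(1-e^{-m_j}).$$
The function $F$ depends only on $d,\tau,\omega,\alpha,J,\mathcal Q$ and the perturbations. By Lemma 2 it is equicontinuous on compact sets and tends to $-\infty$ at infinity, uniformly over bounded sets of perturbations. Its maximizers have positive coordinates, since $A'(0+)=\infty$ and the other terms are locally Lipschitz.

Let $w_{\min}$ be the smallest true weight and $w'$ the smallest weight strictly above it. Put $\delta_w=\log(w'/w_{\min})/(2K_0)$, with $\delta_w=\infty$ if all weights are equal.

**Theorem 1.** *Let Assumption 1 hold and fix $\delta<\infty$. Write $\hat m=(n_{K_0+1},\dots,n_K)$. The following hold uniformly over $\|\phi\|_\infty\le\delta$ and over global maximizers $\hat r$.*

1. *After the true components are relabeled, $(n_k/N,\theta_k)=(w_k,\beta^0_k)+O_P(N^{-1/2})$ for $k\le K_0$. For $k>K_0$, $\log n_k=O_P(1)$ and $\theta_k=\theta_*+o_P(1)$.*
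2. *With $\phi_\partial=\phi(\cdot+\log n_{K_0})$,*
$$F(\hat m;\phi,\phi_\partial)\ge\max_mF(m;\phi,\phi_\partial)-o_P(1),\qquad g_{\rm cl}(\phi)=g_\infty(\hat m)+o_P(1).$$
3. *If $\delta<\delta_w$, then $n_{K_0}/N=w_{\min}+o_P(1)$.*

*Proof.* See Appendices B.1 and B.2. The main difficulty is to exclude surplus counts at every scale between $1$ and $N$, although the likelihood is unbounded and its Fisher information is singular. ∎

## 5 The Influence Function and Worst-Case Perturbations

**Assumption 2.** The function $F(\cdot\,;0,0)$ has a unique maximizer $m^*$, and $H=-\nabla^2F(m^*;0,0)$ is positive definite.

This condition does not involve the data. We verify it in Section 6.

**The limiting influence function.** Following GLJB, consider the branch of stationary points through a global maximizer at $\phi=0$. When the stationarity equations are nonsingular, the derivative of $g_{\rm cl}$ along this branch in direction $\phi$ is $\int\Psi_N(t)\phi(t)\,dt$, and this defines $\Psi_N$.

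Let $q_{a,b}$ and $q_b^\partial$ be the members of $\mathcal Q$ that minimize the KL divergence to $p_{a,b}$ and $p_b^\partial$. Put $v=H^{-1}(e^{-m_j^*})_{j\le J}$ and $t_N=\log(Nw_{\min})$, and define
$$\Psi^\circ=\sum_{j\le J}(v_j\partial_a+v_{>j}\partial_b)\,q_{a,b}\Big|_{(m_j^*,m^*_{>j})},\qquad\Psi^\partial=v_{\ge1}\,\partial_bq_b^\partial\Big|_{m^*_{\ge1}},$$
$$S=\|\Psi^\circ\|_1+\|\Psi^\partial\|_1.$$

**Theorem 2.** *Under Assumptions 1 and 2, $\Psi_N$ exists with probability tending to one, and*
$$\int\big|\Psi_N(t)-\Psi^\circ(t)-\Psi^\partial(t-t_N)\big|\,dt\xrightarrow{P}0.$$
*In particular, the worst-case sensitivity $\|\Psi_N\|_1$ converges in probability to $S$.*

*Proof.* See Appendix B.3. ∎

The true means and covariances have disappeared, and the weights survive only in $t_N$. Since $\int\Psi^\partial=0$, a fixed perturbation with a limit at $+\infty$ eventually feels only $\Psi^\circ$. The Gaussian bumps used by GLJB are of this kind. The rest of the worst case comes from perturbations at stick lengths with $1-\nu\asymp1/N$.

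**The worst case after refitting.** A derivative is useful only if it extrapolates. The next result compares it with the global optimum under each perturbed prior.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are $\delta_0>0$ and $C<\infty$, depending only on $(d,\tau,\omega,\alpha,J,\mathcal Q)$, such that $F(\cdot\,;\phi,\phi_\partial)$ has a unique maximizer $m(\phi,\phi_\partial)$ when $\|\phi\|_\infty,\|\phi_\partial\|_\infty\le\delta_0$. For $\delta<\min(\delta_0,\delta_w)$,*
$$\sup_{\|\phi\|_\infty\le\delta}g_{\rm cl}(\phi)\xrightarrow{P}\bar g(\delta):=\sup_{\|\phi\|_\infty,\|\phi_\partial\|_\infty\le\delta}g_\infty(m(\phi,\phi_\partial)),$$
*and likewise for the infimum. Moreover $|\bar g(\delta)-g_\infty(m^*)-\delta S|\le C\delta^2$, and*
$$\sup_{\|\phi\|_\infty\le\delta}\Big|g_{\rm cl}(\phi)-g_{\rm cl}(0)-\int\Psi_N\phi\Big|\le C\delta^2+o_P(1).$$

*Proof.* We have $|F(m;\phi,\phi_\partial)-F(m;0,0)|\le(J+1)\delta$. So for small $\delta$, all near-maximizers lie in a small ball about $m^*$. By Lemma 2(d), $F$ is smooth in all its arguments there, and uniformly strongly concave in $m$. The maximizer is therefore unique, and near-maximizers are uniformly close to it. The implicit function theorem gives
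$$g_\infty(m(\phi,\phi_\partial))=g_\infty(m^*)+\int\Psi^\circ\phi+\int\Psi^\partial\phi_\partial+O(\delta^2),\tag{3}$$
which yields the expansion of $\bar g$.

By Theorem 1 and the translation statement in Lemma 2(d),
$$g_{\rm cl}(\phi)=g_\infty\big(m(\phi,\phi(\cdot+t_N))\big)+o_P(1)\tag{4}$$
uniformly in $\phi$. Together with (3) and Theorem 2, this proves the last claim. It also bounds the supremum above by $\bar g(\delta)+o_P(1)$.

For the lower bound, fix $(\phi,\phi_\partial)$. Let $\phi_N(t)$ equal $\phi(t)$ for $t<t_N/2$ and $\phi_\partial(t-t_N)$ otherwise. Then $\phi_N\to\phi$ and $\phi_N(\cdot+t_N)\to\phi_\partial$ pointwise. By Lemma 2(d) and (4), $g_{\rm cl}(\phi_N)\to g_\infty(m(\phi,\phi_\partial))$ in probability. The same argument applies to the infimum. ∎

## 6 Explicit Results and the Iris Data

For the unrestricted family, $\chi(p;0)=0$ and $q_{a,b}=p_{a,b}$. The maximizer $m^*$ then solves
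$$\psi(1+m_j)-\log m_j=c'(m_j)+\sum_{l\le j}\frac1{\alpha+m_{\ge l}},\qquad j\le J.\tag{5}$$

**Proposition 1.**

(a) *For either family and fixed $d,\omega,\alpha,J$, Assumption 2 holds for all small $\tau$. As $\tau\to0$, both $g_\infty(m^*)-K_0$ and $S$ are of exact order $e^{-d/(2\tau)}$.*

(b) *For the unrestricted family and any $d,\tau,\omega,J$, Assumption 2 holds for Lebesgue-almost every $\alpha$. When it holds, $S>0$ and $m^*_{\ge1}\le\alpha(4^{1+\sqrt{\tau\omega}}-1)$, a bound free of $J$.*

(c) *For the unrestricted family at $\phi=0$, under Assumptions 1 and 2,*
$$g_{\rm pred}\xrightarrow{P}K_0+\sum_{j\le J}\mathbb E\big[1-(1+U_j)^{-1-m_j^*}\big],$$
*where $U_j$ is a product of independent $\mathrm{Beta}(\alpha+m^*_{\ge l},1)$ variables over $l\le j$. As $\tau\to0$ and then $J\to\infty$, this limit tends to $K_0+\alpha\log2$.*

*Proof.* See Appendix B.4. ∎

So with a diffuse base measure, the in-sample count is robust and the predictive count is not, for every true mixture.

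The iris analysis of GLJB has three clusters and $K_{\max}=15$, so $J=11$, and it varies $\alpha$ over $[0.1,4]$. At $m^*=0$, the limit in (c) runs from 3.07 to about 5.4 over this range, or to 5.77 if $J=\infty$. The reported range is roughly 3.0 to 5.6. This comparison is informal, since $N=150$, their stick factors are logit-normal, and the iris species are not exactly Gaussian. It does, however, use no measurement of any flower.

## 7 Conclusion

In large samples from a finite Gaussian mixture, the sensitivity of the VB number of clusters to the stick-breaking prior is determined before the data arrive. The constant $S$ gives a baseline against which a computed sensitivity can be read. A large departure from it indicates that the sample is not yet large, that the optimizer has not found the global optimum, or that the model is misspecified.

Our results concern global optima, a fixed truncation and a well-specified kernel. We have not treated the variant in which the final component may receive data, and we prove nothing about the exact posterior.

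## Appendix A: Properties of the Variational Factors

Constants $C$ may change from line to line. We often use the Donsker–Varadhan inequality, $\mathbb E_QX\le\mathrm{KL}(Q\|\Pi)+\log\int e^Xd\Pi$, which holds for any finite measure $\Pi$.

### A.1 Components

Given $n$ and $\theta=(\mu,\Sigma)$, the optimal component factor is $q^{n,\theta}\propto e^{-n\mathrm{KL}(f_\theta\|f_\beta)}P_{\rm base}$. Define $\rho(\beta)=\mathrm{KL}(f_{\theta_*}\|f_\beta)$, and define $\bar\theta=(\bar\mu,\bar\Sigma)$ by
$$\bar\mu=\frac{n\mu}{\tau+n},\qquad\bar\Sigma=\frac{\omega I+n\Sigma+\frac{\tau n}{\tau+n}\mu\mu^T}{\omega+n}.$$

**Lemma 1.**

(a) *We have $c(n,\theta)=c(n)+\Delta(n,\theta)$, where $\Delta=\frac{\omega+n}2\log\det\bar\Sigma-\frac n2\log\det\Sigma\ge0$. For $n>0$, $\Delta$ vanishes only at $\theta_*$, where its Hessian in $\theta$ is positive definite. The function $c(n,\theta)-\frac{d_\beta}2\log n$ is smooth in $(1/n,\theta)$ up to $1/n=0$.*

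(b) *Under $q^{n,\theta}$, $\mathbb E\log f_\beta=\log f_{\bar\theta}-c'(n)$, so $\mathbb E\rho\ge\rho(\bar\theta)$. Also, $\mathbb E\|f_\beta-f_{\bar\theta}\|_1$ depends only on $n$ and tends to zero as $n\to\infty$.*

(c) *The function $\rho$ has compact sublevel sets in $\Theta$, $|\beta|\le Ce^{C\rho(\beta)}$, and $\int e^{\gamma\rho}dP_{\rm base}<\infty$ for small $\gamma>0$. Moreover,*
$$\mathrm{KL}(q^{n,\theta}\|P_{\rm base})\le C\{1+\log(1+n)+\mathbb E_{q^{n,\theta}}\rho\}.$$

*Proof.* The factor $q^{n,\theta}$ is normal–Wishart with parameters $(\bar\mu,\tau+n,\omega+n,(\omega+n)\bar\Sigma)$. It is therefore the image of $q^{n,\theta_*}$ under an affine map that takes $\theta_*$ to $\bar\theta$.

The usual normalizing constant and moments give (2), the formula for $\Delta$, and (b). Concavity of $\log\det$ gives the sign and the zero of $\Delta$. At $\theta=(\mu,I+E)$, its second-order term is
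$$\frac{\tau n}{2(\tau+n)}|\mu|^2+\frac{n\omega}{4(\omega+n)}\operatorname{tr}E^2.$$
Smoothness at $1/n=0$ follows from Stirling's series and $\bar\Sigma=\Sigma+O(1/n)$.

For (c), write $\rho=\rho_1+\rho_2$, where $2\rho_1=\operatorname{tr}\Sigma^{-1}+\log\det\Sigma-d\geq0$ and $2\rho_2=\mu^T\Sigma^{-1}\mu$. The first two claims follow by diagonalizing $\Sigma$.

Relative to the affine-invariant measure $(\det\Sigma)^{-(d+2)/2}d\mu\,d\Sigma$, the density of $P_{\rm base}$ is proportional to $e^{-\omega\rho_1-\tau\rho_2}$. This gives the exponential moment. The density of $q^{n,\theta_*}$ relative to this measure is at most $Ce^{c(n)}$, and by invariance so is that of $q^{n,\theta}$. The KL bound follows. ∎

### A.2 Sticks

**Lemma 2.** *Let $\|\phi\|_\infty\le\delta$, and write $\chi=\chi(p_{a,b};\phi)$.*

(a) *For $a,b\ge0$, $|\chi|\le C$ and the supremum is attained. Every optimizer $q$ satisfies*
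$$\mathbb E_q\Big|\log\nu-\log\tfrac{1+a}{1+\alpha+a+b}\Big|\le\frac C{\sqrt{1+a}},\qquad\mathbb E_q\Big|\log(1-\nu)-\log\tfrac{\alpha+b}{1+\alpha+a+b}\Big|\le\frac C{\sqrt{1+b}}.$$
*The function $\chi$ is Lipschitz, and the same right-hand sides bound $|\partial_a\chi|$ and $|\partial_b\chi|$.*

(b) *Let $a,b\asymp N$. At $\phi=0$, we have $\chi\to0$ and $\nabla^2\chi=O(N^{-2})$. Also $\|\partial_aq_{a,b}\|_1+\|\partial_bq_{a,b}\|_1=O(N^{-1/2})$.*

(c) *Let $a\asymp N$ with $b$ bounded. Then $\chi-\chi(p_b^\partial;\phi(\cdot+\log a))\to0$ uniformly in $\phi$. At $\phi=0$, we have $\partial_a\nabla\chi=O(N^{-2})$ and $\partial_b^2\chi-\partial_b^2\chi(p_b^\partial;0)\to0$. Also $\|\partial_aq_{a,b}\|_1=O(N^{-1/2})$ and $\|\partial_bq_{a,b}(\cdot+\log a)-\partial_bq_b^\partial\|_1\to0$.*

(d) *Let $p$ be $p_{a,b}$ or $p_b^\partial$, with $(a,b)$ in a compact set. For $\phi$ near zero, $\chi(p;\phi)$ is smooth in $(a,b,\phi)$. Its $\phi$-derivative at zero is integration against $q_{a,b}$ or $q_b^\partial$, respectively. Translating $\phi$ by $o(1)$ changes $\chi(p;\phi)$ by $o(1)$, uniformly in $p$ and $\phi$. If $\phi_N\to\phi$ boundedly and pointwise, then $\chi(p;\phi_N)\to\chi(p;\phi)$ uniformly in $p$.*

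*Proof.* Put $a_1=1+a$, $b_1=\alpha+b$, $t_0=\log(a_1/b_1)$ and $\sigma^2=1/a_1+1/b_1\le1+1/\alpha$.

(a) The function $\log p_{a,b}$ has mode $t_0$, where its second derivative is $-\sigma^{-2}$. Its third derivative is bounded in absolute value by its second. Hence $-(\log p_{a,b})''(t_0+u)\le e^{|u|}\sigma^{-2}$. Stirling's formula gives $p_{a,b}(t_0)\ge1/(C\sigma)$, so $\mathrm{KL}(N(t_0,\sigma^2)\|p_{a,b})\le C$. This bounds $\chi$, and shows that optimizers have $\mathrm{KL}(q\|p_{a,b})\le C$. Attainment follows from the descriptions of the two families below.

Under $p_{a,b}$, we can write $\nu=\Gamma_{a_1}/\Gamma_{a_1+b_1}$ with gamma variables of the indicated shapes, and similarly for $1-\nu$. The variable $\sqrt z\,|\log(\Gamma_z/z)|$ has an exponential moment of small order that is bounded over $z\ge\min(1,\alpha)$. The Donsker–Varadhan inequality now gives the two displayed bounds.

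The function $\chi+\log\mathrm B(a_1,b_1)$ is a supremum of affine functions of $(a,b)$, with slopes $(\mathbb E_q\log\nu,\mathbb E_q\log(1-\nu))$. The gradient of $\log\mathrm B$ is the same vector with $q=p_{a,b}$. Subtracting gives the Lipschitz bounds.

(b)–(d), *unrestricted family.* Here $\chi(p;\phi)=\log\int e^\phi p$, which vanishes at $\phi=0$. The derivatives $\partial_ap_{a,b}$ and $\partial_bp_{a,b}$ equal $p_{a,b}$ times the centered versions of $\log\nu$ and $\log(1-\nu)$, so (a) bounds their norms.

In (c), $p_{a,b}(\cdot+\log a)$ and its $b$-derivative converge pointwise. Scheffé's lemma gives $L_1$ convergence of the first. It also gives that of the second, because $\log(1-\nu)$ has bounded variance. Part (d) follows since $p$ depends smoothly on $(a,b)$ in $L_1$ and ranges over an $L_1$-compact set.

(b)–(d), *normal family.* For each of our strictly log-concave densities $p$, the divergence $\mathrm{KL}(N(u,\varsigma^2)\|p)$ is coercive in $(u,\varsigma)$, with positive definite Hessian. We standardize in each regime.

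In (b), use $s=\sqrt N(t-t_0)$. Up to a constant, its log density is
$$-s^2\,\frac{a_1+b_1}N\int_0^1(1-z)\,\mathrm{expit}'(t_0+zs/\sqrt N)\,dz.$$
In (c), use $s=t-\log a$. Up to a constant, its log density is
$$-b_1s-\frac{a_1+b_1}a\int_0^1\frac{e^{-s}\,dz}{1+ze^{-s}/a}.$$
The first is smooth in $(N^{-1/2},a_1/N,b_1/N)$ up to $N^{-1/2}=0$, where the density is normal. The second is smooth in $(1/a,b)$ up to $1/a=0$, where the density is $p_b^\partial$. By Stirling's series the normalizing constants are smooth too. All derivatives are $O(e^{C|s|})$, so they may be integrated against normal laws.

By the implicit function theorem, the minimal divergence and the standardized minimizer are smooth in the same parameters. The chain rule gives all the claims at $\phi=0$.

For $\|\phi\|_\infty\le\delta$, convexity confines the standardized optimizers to a fixed compact set of $(u,\varsigma)$. The divergences converge uniformly on this set, which gives the first claim in (c). The corresponding normal densities form an $L_1$-compact set and depend smoothly on $(u,\varsigma)$. This fact and the implicit function theorem give (d). ∎

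### A.3 Identifiability

A *mixture* is a list $G=(u_k,\beta_k)_{k\le K}$ with $u_k\ge0$. Its mass $|G|=\sum u_k$ need not be one. Put $f_G=\sum u_kf_{\beta_k}$ and $h^2(G)=\int(\sqrt{f_G}-\sqrt{f_0})^2$. When $|G|$ is bounded, $\|f_G-f_0\|_1\le Ch(G)$.

Let $\operatorname{dist}(\beta)=\min_k|\beta-\beta_k^0|$. Choose disjoint closed balls $B_k\subset\Theta$ centered at the $\beta_k^0$, and put
$$\Xi=\prod_{k\le K_0}\big([w_k/(4K),2]\times B_k\big)\subset\mathbb R^{D_0},\qquad D_0=K_0(d_\beta+1).$$
Each $\xi\in\Xi$ is a mixture with $K_0$ components, and $\xi_0$ denotes the truth.

**Lemma 3.**

(a) *If $|G_N|=1$ and $\|f_{G_N}-f_0\|_1\to0$, then each $\beta_k^0$ is the limit of atoms of $G_N$ whose weights are eventually at least $w_k/(2K)$.*

(b) *On $\Xi$, we have $|\xi-\xi'|\le C\|f_\xi-f_{\xi'}\|_1$.*

(c) *There is $L\ge1$ such that, whenever all $u_k\le9$,*
$$\sum_ku_k\operatorname{dist}(\beta_k)\le C\exp\Big(L\sum_k\rho(\beta_k)\Big)h(G)^{1/L}.$$

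*Proof.* Exponentials of distinct quadratics without constant term are linearly independent over the polynomials. To see this, restrict to a generic line and compare growth rates. Applied to moment generating functions, this shows that finite Gaussian mixtures are identifiable, even when singular covariances are allowed.

(a) Pass to a subsequence along which the weights converge. Components with positive limiting weight are tight, so their parameters converge along a further subsequence. Identifiability determines the limit.

(b) By linear independence, $\xi\mapsto f_\xi\in L_1$ is an injective $C^1$ map with injective differential. Its domain is compact and convex, and the claim follows.

(c) Work on the closed semialgebraic set $\{0\le u_k\le9,\ \Sigma_k\succeq0\}$. The differences between the moments of $f_G$ and $f_0$ are polynomials in $G$. By the Hilbert basis theorem, finitely many of them, $P_1,\dots,P_R$, have the same common zeros as the whole family. At such a zero the two entire moment generating functions agree, so the left side of (c) vanishes.

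We use the following form of the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Theorem 2.6.6 and Proposition 2.6.2). If $f$ and $g$ are continuous semialgebraic functions on a closed semialgebraic set, and $g=0$ wherever $f=0$, then $|g(y)|^L\le C(1+|y|)^{L'}|f(y)|$ for some $L,L'$.

Apply it with $f=\sum_l|P_l|$ and $g$ the left side of (c). By Cauchy–Schwarz, each $|P_l|$ is at most $h(G)$ times a polynomial in $\max_k|\beta_k|$. Lemma 1(c) converts the polynomial factors into $\exp(L\sum\rho(\beta_k))$. We may enlarge $L$, because $h$ is bounded. ∎

## Appendix B: Detailed Proofs

Inequalities below hold with probability tending to one. All $O_P$ and $o_P$ terms are uniform over $\|\phi\|_\infty\le\delta$ and over maximizers, since the events on which we work involve neither.

### B.1 Locating the optimum

Define
$$\ell(G)=\sum_i\log\frac{f_G(x_i)}{f_0(x_i)}-N(|G|-1),\qquad r_{ik}(G)=\frac{u_kf_{\beta_k}(x_i)}{f_G(x_i)}.$$
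By Jensen's inequality, for all $r$ and $G$,
$$\ell(G)\ge\mathcal E(r)-\sum_kD_k,\qquad D_k=n_k\mathrm{KL}(f_{\theta_k}\|f_{\beta_k})+Nu_k-n_k-n_k\log\frac{Nu_k}{n_k}\ge0,\tag{6}$$
with equality when $r=r(G)$. Put
$$W(G)=Nh^2(G)+\sum_i\min\Big\{1,\log^2\frac{f_G(x_i)}{f_0(x_i)}\Big\}.$$

**Lemma 4.** *For $s\in(0,1)$ there is $\eta>0$ with the following property. If $\Pi_N$ are nonrandom finite measures with $\sup_N\int e^{-\eta Nh^2}d\Pi_N<\infty$, then*
$$\sup_Q\{\mathbb E_Q[s\ell+\eta W]-\mathrm{KL}(Q\|\Pi_N)\}\le O_P(1).$$

*Proof.* Examining $y\to0,1,\infty$ shows that $1+s(y-1)-y^s\ge(\sqrt y-1)^2/C$ and $y^s\min(1,\log^2y)\le C(\sqrt y-1)^2$. So for small $\eta$,
$$y^se^{\eta\min(1,\log^2y)}\le1+s(y-1)-2\eta(\sqrt y-1)^2.$$
Put $y=f_G/f_0$ and integrate against $f_0$. By independence, $e^{s\ell+\eta W}$ has expectation at most $e^{-\eta Nh^2}$. Now apply Fubini's theorem, Markov's inequality and the Donsker–Varadhan inequality. ∎

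**Lemma 5.** *At a global maximizer, after the true components are relabeled, $(n_k/N,\theta_k)=(w_k,\beta_k^0)+O_P(N^{-1/2})$ for $k\le K_0$, and $n_k+\rho(\bar\theta_k)=O_P(1)$ for $k>K_0$.*

*Proof.* Optimality forces the fit to repay a cost for each surplus component. Lemma 4 will show that it can repay only a fixed fraction, less than one, of that cost.

**Step 1: the cost of a component.** Put $\Omega=\sum_k\log\frac{1+n_{\ge k}}{1+n_k}\ge0$. Since $A(n)=\frac12\log(1+n)+O(1)$ and $\chi$ is bounded,
$$\mathcal L(r)=\mathcal E(r)-\sum_k\{c(n_k,\theta_k)+\tfrac12\log(1+n_k)\}-\Omega+O(1).$$
Take $r$ to be the true responsibilities, padded with zeros. Then $\mathcal E(r)\ge0$ by (6), and Lemma 1(a) gives $\mathcal L(r)\ge-\frac{D_0}2\log N-O_P(1)$. Hence at the maximizer,
$$\mathcal E(\hat r)\ge\sum_k\{c(n_k,\theta_k)+\tfrac12\log(1+n_k)\}+\Omega-\tfrac{D_0}2\log N-O_P(1).\tag{7}$$

Let $q_k=q^{n_k,\theta_k}$, and define the cost
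$$\kappa_k=\mathrm{KL}(q_k\|P_{\rm base})+\tfrac12\log(1+n_k).$$
Let $Q_k$ draw $\beta_k$ from $q_k$ and, independently, draw $\log(Nu_k)$ uniformly from $\log(1+n_k)+[0,(1+n_k)^{-1/2}]$. We have $z-n-n\log(z/n)\le(z-n)^2/z$, and
$$c(n_k,\theta_k)=n_k\mathbb E_{q_k}\mathrm{KL}(f_{\theta_k}\|f_\beta)+\mathrm{KL}(q_k\|P_{\rm base}).$$
Therefore
$$c(n_k,\theta_k)+\tfrac12\log(1+n_k)-\mathbb E_{Q_k}D_k\ge\kappa_k-C.\tag{8}$$

Put $\rho^*=\rho+\log^+(1/\operatorname{dist})$ and $R_k=\mathbb E_{q_k}\rho^*$. Fix $\gamma>0$ with $\int e^{\gamma\rho^*}dP_{\rm base}<\infty$. For $\epsilon\in(0,1]$, the measure
$$\Lambda(du,d\beta)=\mathbb 1\{1/(2N)\le u\le9\}\,(Nu)^{-\epsilon}\,\frac{du}u\;e^{\gamma\rho^*(\beta)}P_{\rm base}(d\beta)$$
has mass bounded in $N$. Direct calculation and Lemma 1(c) give
$$\mathrm{KL}(Q_k\|\Lambda)\le(1+2\epsilon)\kappa_k-\gamma R_k+1,\qquad\kappa_k\le C_1\{1+\log(1+n_k)+R_k\}.\tag{9}$$

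**Step 2: consistency.** Apply Lemma 4 with $Q=\bigotimes_kQ_k$ and $\Pi_N=\Lambda^{\otimes K}$. By (6)–(9),
$$s\sum_k\kappa_k+\eta\,\mathbb E_QW\le(1+2\epsilon-\gamma/C_1)\sum_k\kappa_k+O_P(\log N).$$
Choosing $s$ near one and $\epsilon$ small gives $\mathbb E_Qh^2=O_P(\log N/N)$. By Lemma 1(b), $\sum_k(n_k/N)f_{\bar\theta_k}\to f_0$ in $L_1$.

Lemma 3(a) now gives a set $I$ of $K_0$ indices, matched to the true components, whose counts are at least $N/(2K)$ times the true weights. Their $\bar\theta_k$, and hence their $\theta_k$, converge to the true parameters. Thus $\hat\xi=(n_k/N,\theta_k)_{k\in I}$ stays away from the boundary of $\Xi$. There are finitely many possible sets and matchings, so we may use Lemma 4 for all of them at once.

**Step 3: removing the true components.** Redefine $Q$ so that the components in $I$ form a vector $\xi$ that is uniform on the ball of radius $N^{-1/2}$ about $\hat\xi$. Keep $Q_k$ for $k\notin I$. Put $\kappa=\sum_{k\notin I}\kappa_k$ and $R=\sum_{k\notin I}R_k$.

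For $k\in I$, we have $D_k=O(1)$ and $c(n_k,\theta_k)+\frac12\log(1+n_k)=\frac{d_\beta+1}2\log N+O(1)$. So (6)–(8) give
$$\mathbb E_Q\ell\ge\kappa+\Omega-O_P(1).\tag{10}$$

Take $\Pi_N=N^{D_0/2}\mathbb 1_\Xi\,d\xi\otimes\Lambda^{\otimes J}$. Hold the other components fixed, and let $\xi_1$ minimize $\|f_G-f_0\|_1$ over $\xi\in\Xi$. Lemma 3(b) and the triangle inequality give $|\xi-\xi_1|\le Ch(G)$. Hence $\int e^{-\eta Nh^2}d\Pi_N$ is bounded, and Lemma 4 gives
$$s\,\mathbb E_Q\ell+\eta\,\mathbb E_QW\le(1+2\epsilon)\kappa-\gamma R+O_P(1).\tag{11}$$
Taking $s=1/2$ and $\epsilon=1$, we obtain
$$\mathbb E_QW\le C\kappa+O_P(1).\tag{12}$$

Let $j\notin I$ have the largest count, and put $M=1+n_j$. By (9) and Lemma 3(b),
$$\kappa\le C(1+\log M+R),\qquad|\xi-\xi_0|\le C\{h(G)+M/N\}\quad Q\text{-a.s.}\tag{13}$$

**Step 4: the cost cannot be repaid.** Put $\varepsilon_0=1/(8L)$. We find $\gamma_1>0$ and $C_2$ such that, for all $s$ and $\epsilon$ and all $\zeta\in(0,1/2]$,
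$$s(1-C_2\zeta^2)\kappa\le(1+2\epsilon-\gamma_1)\kappa+O_P(1).\tag{14}$$

*Case 1: $M>N^{1-\varepsilon_0}$.* A component this large must lie near a true atom, unless some component lies far in the tail of the prior. Either possibility makes $R$ large.

If $R\le\log N$, then (12) and (13) give $\mathbb E_Qh^2\le N^{-1/2}$. Take logarithms in Lemma 3(c), keeping only the $j$th term on the left, and average over $Q$. Since $u_j\ge N^{-\varepsilon_0}$, Jensen's inequality gives
$$LR\ge\Big(\frac1{4L}-\varepsilon_0\Big)\log N-C=\varepsilon_0\log N-C.$$
So $\log M\le C(1+R)$, whether or not $R\le\log N$. By (13), $\gamma R\ge\gamma_1\kappa-C$. Now (10) and (11) give (14).

*Case 2: $M\le N^{1-\varepsilon_0}$.* Here the likelihood is flat in $u_j$ on a much wider scale than that of $Q_j$. Form $Q'$ from $Q$ by multiplying $u_j$ by $1+T$, where $T$ is independent and uniform on $[-\vartheta,\vartheta]$, with $\vartheta=\zeta M^{-(1-\varepsilon_0)/2}$. This changes $\ell$ by
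$$\sum_i\log(1+Tr_{ij}(G))-TNu_j.$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathbb E_{Q'}\ell\ge\mathbb E_Q\ell-\vartheta^2\,\mathbb E_Q\sum_ir_{ij}(G)^2.$$
At each $x_i$,
$$r_{ij}(G)\le1-f_\xi/f_G\le\min\{1,|\log(f_G/f_0)|\}+|\log(f_\xi/f_0)|.$$
The last term is at most $C(1+|x_i|^2)|\xi-\xi_0|$. Use the law of large numbers, (12), (13) and $M^2/N\le M^{1-\varepsilon_0}$. They give
$$\mathbb E_Q\sum_ir_{ij}(G)^2\le C(\kappa+M^{1-\varepsilon_0})+O_P(1).$$
So by (10), $\mathbb E_{Q'}\ell\ge(1-C_2\zeta^2)\kappa-O_P(1)$.

Under $Q'$, the density of $\log u_j$ is at most $1/\vartheta$, whereas under $Q$ it equals $M^{1/2}$ on its support. Also $\mathbb E\log(1+T)\le0$. The bound (9) on the divergence therefore improves by $\frac{\varepsilon_0}2\log M-\log(1/\zeta)$. By (13), $\gamma R+\frac{\varepsilon_0}2\log M\ge\gamma_1\kappa-C$. Lemma 4 applied to $Q'$ now gives (14).

**Step 5: conclusion.** Choose $s$ near one, and $\epsilon$ and $\zeta$ small. Then (14) gives $\kappa=O_P(1)$. By (10) and (11), $\Omega$, $R$ and $\mathbb E_QW$ are $O_P(1)$ as well.

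The surplus counts are bounded because $\kappa$ is, and $\rho(\bar\theta_k)\le R$ by Lemma 1(b). If a surplus index preceded an index in $I$, we would have $\Omega\ge\log N-O_P(1)$. So $I=\{1,\dots,K_0\}$. Finally $\hat\xi=\mathbb E_Q\xi$, so (13) gives $|\hat\xi-\xi_0|=O_P(N^{-1/2})$. ∎

### B.2 Proof of Theorem 1

Call a random mixture $G$ *tame* if its first $K_0$ components $\xi$ satisfy $\xi=\xi_0+O_P(N^{-1/2})$, and $(Nu_k,\beta_k)$ is tight in $(0,\infty)\times\Theta$ for $k>K_0$.

For compact $\Theta_1\subset\Theta$, the envelope $\sup_{\beta\in\Theta_1}(1+|x|^4)f_\beta/f_0$ is integrable under $f_0$. Hence its maximum over the sample is $o_P(N)$. Also, $P f_\beta/f_0$ obeys a uniform law of large numbers for each polynomial $P$ of degree at most four. Since $\max_i|x_i|^2=O_P(\log N)$, a tame $G$ satisfies
$$r_{ik}(G)=(1+o_P(1))\,u_kf_{\beta_k}(x_i)/f_0(x_i)\quad\text{uniformly in }i.\tag{15}$$
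It follows that, for $k>K_0$,
$$\max_ir_{ik}(G)=o_P(1),\qquad\sum_ir_{ik}(G)P(x_i)=Nu_k\int Pf_{\beta_k}+o_P(1).\tag{16}$$
Expanding $\log(f_G/f_\xi)$ to first order gives
$$\ell(G)=\ell(\xi)+o_P(1).\tag{17}$$

**The optimum is tame.** At the maximizer, $\hat r_{ik}\propto\exp\mathbb E_q[\log\pi_k+\log f_{\beta_k}(x_i)]$. By Lemma 1(b), $\hat r=r(\tilde G)$, where $\tilde G$ has atoms $\bar\theta_k$ and weights $\exp\{\mathbb E_q\log\pi_k-c'(n_k)\}$.

Sum the estimates of Lemma 2(a) over the sticks in $\pi_k$, and use Lemma 5. This gives $\mathbb E_q\log\pi_k=\log(n_k/N)+O_P(N^{-1/2})$ for $k\le K_0$, and $\mathbb E_q\log\pi_k=-\log N+O_P(1)$ for $k>K_0$. So $\tilde G$ is tame.

By (16), $\log\hat m_j=O_P(1)$ and the surplus $\theta_k$ are tight in $\Theta$. Moreover $\prod_i(1-\hat r_{ik})=e^{-n_k}+o_P(1)$ for every $k$. This proves $g_{\rm cl}=g_\infty(\hat m)+o_P(1)$.

**Comparison with other surplus counts.** Let $m$ lie in a compact subset of $(0,\infty)^J$. Form $G'$ from $\tilde G$ by replacing its surplus components with $(m_j/N,\theta_*)$, and put $r'=r(G')$. By (16), the surplus counts and parameters of $r'$ are $(m_j,\theta_*)+o_P(1)$.

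For $k\le K_0$, the difference $|r'_{ik}-\hat r_{ik}|$ is at most the total surplus responsibility at $x_i$ under $r'$ and $\hat r$. So the count and the weighted sums of $x_i$ and $x_ix_i^T$ change by $O_P(1)$.

Apply the equality case of (6) to both $\tilde G$ and $G'$. The surplus terms $D_k$ are $o_P(1)$, by (16). For $k\le K_0$, the term $D_k$ is $N$ times a smooth nonnegative function of those sums divided by $N$. It is evaluated within $O_P(N^{-1/2})$ of its zero, so it changes by $O_P(N^{-1/2})$. With (17), we obtain $\mathcal E(r')=\mathcal E(\hat r)+o_P(1)$.

By Lemmas 1(a) and 2(a), the braces in (1) with $k\le K_0$ also change by $o_P(1)$. The one exception is the dependence of $\chi(p_{n_{K_0},n_{>K_0}};\phi)$ on $n_{>K_0}$, which Lemma 2(c) describes. Therefore $\mathcal L(\hat r)\ge\mathcal L(r')$ becomes
$$F(\hat m;\phi,\phi_\partial)-\sum_{k>K_0}\Delta(n_k,\theta_k)\ge F(m;\phi,\phi_\partial)-o_P(1).$$
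By equicontinuity and coercivity, we may take the supremum over all $m$ on the right. This proves part 2. It also gives $\Delta(n_k,\theta_k)=o_P(1)$, so $\theta_k\to\theta_*$, which completes part 1.

**The order of the true components.** Suppose that the $K_0$th component has true weight at least $w'$. Rearrange the first $K_0$ columns of $\hat r$ in order of decreasing counts. The terms $\mathcal E$, $\sum A(n_k)$ and $\sum c(n_k,\theta_k)$ do not change, and no $n_{\ge k}$ increases.

The logarithmic term for $k=K_0$ raises $\mathcal L$ by at least $\log(w'/w_{\min})-o_P(1)$. By Lemma 2(b,c), the $\chi$ terms lower it by at most $2K_0\delta+o_P(1)$. When $\delta<\delta_w$, this contradicts optimality. ∎

### B.3 Proof of Theorem 2

By Theorem 1 at $\phi=0$, we have $\hat m\to m^*$ and $\log n_{K_0}-t_N\to0$ in probability. Use the subscript $1$ for the first $K_0$ components and $2$ for the others.

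**The stationarity equations.** Let $T(x)$ list the monomials of degree at most two, and put $y_k=\sum_ir_{ik}T(x_i)$. Then $y_k$ and $(n_k,\theta_k)$ are smooth functions of each other. Up to a constant, $\mathcal L=-\sum r_{ik}\log r_{ik}+\Phi(y;\phi)$, where
$$\Phi(y;\phi)=\sum_k\Big\{n_k\log n_k-n_k+n_k\int f_{\theta_k}\log f_{\theta_k}\Big\}+\Phi_0(y;\phi),$$
and $\Phi_0$ is the sum of the braces in (1). The $k$th term of the first sum is the Legendre transform of $\lambda\mapsto\int e^{\lambda^TT}$. Its Hessian is therefore $(n_k\int TT^Tf_{\theta_k})^{-1}$.

Put $Z(\lambda)=\sum_i\log\sum_k\exp\{\lambda_k^TT(x_i)\}$. A stationary point has $r_{ik}\propto\exp\{\lambda_k^TT(x_i)\}$, with $y=\nabla Z(\lambda)$ and $\lambda=\nabla\Phi(y;\phi)$. Let a dot denote differentiation in a direction $\phi$ with $\|\phi\|_\infty\le1$. Then
$$(I-\Phi''Z'')\dot\lambda=e,\qquad\dot y=Z''\dot\lambda.\tag{18}$$
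By Lemma 2(d), $e$ vanishes outside the count coordinates, and in the $k$th count coordinate it equals
$$\int\phi\,\Big\{\partial_aq_{n_k,n_{>k}}+\sum_{l<k}\partial_bq_{n_l,n_{>l}}\Big\}.\tag{19}$$

**The two Hessians.** Define
$$\mathsf C_1=\operatorname{diag}_k\Big(w_k\int TT^Tf_{\beta_k^0}\Big),\qquad\mathsf C_2=\operatorname{diag}_j\Big(m_j^*\int TT^Tf_{\theta_*}\Big),$$
$$\mathcal I_{kl}=\int TT^T\,\frac{w_kf_{\beta_k^0}\,w_lf_{\beta_l^0}}{f_0}.$$
The matrix $\mathcal I$ is positive definite, by the linear independence used in Lemma 3. The $(k,l)$ block of $Z''$ is $\sum_i(r_{ik}\mathbb 1_{k=l}-r_{ik}r_{il})T(x_i)T(x_i)^T$. So (15) and (16) give
$$Z''_{11}=N(\mathsf C_1-\mathcal I+o_P(1)),\qquad Z''_{12}=O_P(1),\qquad Z''_{22}=\mathsf C_2+o_P(1).$$

By Lemmas 1(a) and 2(b,c), every entry of $\Phi_0''$ that involves one of the first $K_0$ components is $O_P(N^{-2})$. The surplus block converges to $-\tilde H$, the Hessian in $y_2$ of
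$$F(m;0,0)-\sum_j\Delta(m_j,\theta_{K_0+j})$$
at $(m^*,\theta_*,\dots,\theta_*)$. This is a critical point. In the coordinates $(m,\theta)$, the form $\tilde H$ is block diagonal, with blocks $H$ and the $\theta$-Hessians of $\Delta$. It is therefore positive definite. We conclude that
$$\Phi''_{11}=N^{-1}(\mathsf C_1^{-1}+o_P(1)),\qquad\Phi''_{12}=O_P(N^{-2}),\qquad\Phi''_{22}=\mathsf C_2^{-1}-\tilde H+o_P(1).$$
Multiplying,
$$I-\Phi''Z''=\begin{pmatrix}\mathsf C_1^{-1}\mathcal I+o_P(1)&O_P(N^{-1})\\O_P(1)&\tilde H\mathsf C_2+o_P(1)\end{pmatrix}.$$
This matrix has an inverse of size $O_P(1)$, so $\Psi_N$ exists.

**Solving the system.** By (19) and Lemma 2(b,c), $e_1=O_P(N^{-1/2})$ and $e_2=O_P(1)$. So (18) gives $\dot\lambda_1=O_P(N^{-1/2})$, $\dot\lambda_2=O_P(1)$ and $\dot y_2=\tilde H^{-1}e_2+o_P(1)$. Since $e_2$ has only count coordinates and $\tilde H$ is block diagonal in $(m,\theta)$, the surplus counts satisfy $\dot m=H^{-1}\bar e+o_P(1)$, where
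$$\bar e_j=\int\phi\,\Big\{\partial_bq^\partial_{m^*_{\ge1}}(\cdot-t_N)+\partial_aq_{m_j^*,m^*_{>j}}+\sum_{l<j}\partial_bq_{m_l^*,m^*_{>l}}\Big\}.$$

Finally,
$$\dot g_{\rm cl}=\sum_{k,i}\dot r_{ik}\prod_{i'\ne i}(1-r_{i'k}),\qquad|\dot r_{ik}|\le C|\dot\lambda|\,r_{ik}|T(x_i)|.$$
For $k\le K_0$, the product is at most $e^{1-n_k}$, so these terms are negligible. For $k=K_0+j$, the product is $e^{-m_j^*}+o_P(1)$ uniformly in $i$, and $\sum_i|\dot r_{ik}|=O_P(1)$. Thus
$$\dot g_{\rm cl}=v^T\bar e+o_P(1)=\int\{\Psi^\circ+\Psi^\partial(\cdot-t_N)\}\phi+o_P(1),$$
uniformly over $\|\phi\|_\infty\le1$. The supremum over such $\phi$ gives the $L_1$ statement. Since $t_N\to\infty$, the norms of the two profiles add in the limit. ∎

### B.4 Proof of Proposition 1

Write $F=F(\cdot\,;0,0)$.

**(a)** Constants here do not depend on $\tau\le1$. We have $F(m)\le C-\sum_jc(m_j)$ and $c(n)\ge\frac d2\log(1+n/\tau)$, while $F(0)$ is free of $\tau$. So every maximizer has $m_j\le C\tau$.

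Stationarity and (2) then give
$$\log m_j=-\frac d{2(\tau+m_j)}+O(1).$$
This gives first $m_j\le Ce^{-1/(C\tau)}$, and then $m_j\asymp e^{-d/(2\tau)}$.

On the box $(0,Ce^{-d/(2\tau)}]^J$, we have $-\nabla^2F=\operatorname{diag}(1/m_j)+O(\tau^{-2})$, which is positive definite for small $\tau$. So Assumption 2 holds, and $v_j\sim m_j^*$.

It follows that $S\le Ce^{-d/(2\tau)}$. The matching lower bound holds because $\partial_bq_b^\partial\ne0$ at $b=0$. This is clear for the unrestricted family. For the normal family, direct minimization shows that $q_b^\partial$ has variance $1/(\alpha+b)$.

**(b)** Put $Y_l=\alpha+m_{\ge l}$. For $i<j$,
$$\partial_i\partial_jF=\sum_{l\le i}Y_l^{-2}>0,$$
and for every $j$,
$$\partial_\alpha\partial_jF=\sum_{l\le j}Y_l^{-2}>0.$$
Let $m$ and $m'$ be maximizers at $\alpha<\alpha'$. Unless $m\le m'$, these signs give
$$F_{\alpha'}(m\vee m')-F_{\alpha'}(m')\ge F_{\alpha'}(m)-F_{\alpha'}(m\wedge m')>F_\alpha(m)-F_\alpha(m\wedge m')\ge0,$$
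which is impossible. So the maximizers are monotone in $\alpha$, and hence unique for all but countably many $\alpha$.

At a maximizer, $H$ is positive semidefinite with negative off-diagonal entries. By the Perron–Frobenius theorem, its kernel is either trivial or spanned by a positive vector. Such a vector is not orthogonal to $\partial_\alpha\nabla F$. So $(\alpha,m)\mapsto\nabla F$ is a submersion there, and its zero set is locally a smooth curve. The points of this curve where $H$ is singular are the critical points of the projection to $\alpha$. By Sard's theorem, their images form a null set.

When $H$ is positive definite, its sign pattern makes all entries of $H^{-1}$ positive. So $v>0$ and $S>0$.

For the bound on the counts, put $\sigma_j=\sum_{l\le j}1/Y_l$. The inequality $\log z-\psi(z)>1/(2z)$ gives
$$A'(n)<\frac1{2n},\qquad c'(n)>\frac1{2(\tau+n)}+\frac1{2(\omega+n)}.$$
So (5) implies $m_j<\sqrt{\tau\omega}$ and $m_j<Y_j/2$. Since $\psi(1+n)\le\log(1+n)$, it also implies $m_j\le(1+\sqrt{\tau\omega})e^{-\sigma_j}$. Therefore
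$$\log\frac{Y_1}\alpha=-\sum_j\log\Big(1-\frac{m_j}{Y_j}\Big)\le(\log4)(1+\sqrt{\tau\omega})\sum_j(\sigma_j-\sigma_{j-1})e^{-\sigma_j}.$$
The last sum is at most $\int_0^\infty e^{-\sigma}d\sigma=1$.

**(c)** The first $K_0$ components contribute $K_0+o_P(1)$. Evaluate $Y_l$ at $m^*$. Under the fitted beta factors, $N\prod_{k\le K_0}(1-\nu_k)$ converges in law to $\mathrm{Gamma}(Y_1,1)$. The $l$th surplus stick converges to an independent $\mathrm{Beta}(1+m_l^*,Y_{l+1})$ variable, where $Y_{J+1}=\alpha$.

The limit of $N\pi_{K_0+j}$ therefore has $z$th moment
$$\frac{\Gamma(1+m_j^*+z)}{\Gamma(1+m_j^*)}\prod_{l\le j}\frac{Y_l}{Y_l+z}.$$
So it is distributed as $U_j$ times an independent $\mathrm{Gamma}(1+m_j^*,1)$ variable. Taking the expectation of $1-e^{-x}$ under this law gives the formula.

As $\tau\to0$, we have $m^*\to0$ by (a). At $m^*=0$, the $U_j$ are the points of a Poisson process on $(0,1)$ with intensity $\alpha\,du/u$. Hence
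$$\sum_{j\ge1}\mathbb E\frac{U_j}{1+U_j}=\alpha\int_0^1\frac{du}{1+u}=\alpha\log2.$$
The terms with $j>J$ sum to at most $\alpha(\frac\alpha{\alpha+1})^J$, and to at least this quantity minus $\frac\alpha2(\frac\alpha{\alpha+2})^J$. These bounds give the values quoted in Section 6. ∎
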